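# Poltyrev's Capacity and Dispersion of Fast Fading Channels without the Full Dimensional Transmission Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite constellations over real and complex multiple-antenna channels with i.i.d. fading known at the receiver. For constellations that fill the whole transmit space, Vituri and Feder found the highest normalized log density at a fixed error probability up to $O(\ln n/n)$. We show that this remainder is $\frac{\ln n}{2n}+O(1/n)$, as conjectured, whenever the log-determinant of the channel has a finite third absolute moment.

We then allow the constellation to lie in any subspace. For any numbers of antennas and any fading law with a finite third logarithmic moment, we obtain single-letter formulas for Poltyrev's capacity and for the dispersion. These hold when the dimension is free and the capacity formula is positive, and also when the dimension per channel use is prescribed below the mean rank of the channel. In both cases lattices achieve the term $\frac{\ln n}{2n}$. This term is optimal under a nondegeneracy condition, which holds for every such channel with one transmit antenna and a nonconstant gain. The capacity formula disproves the conjecture that block diagonal unitary transmission is optimal over the Rayleigh channel.

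## 1. Introduction

A coded modulation scheme for a wireless channel is often built in two stages: an unbounded set of points is designed for reliability, and a finite part of it is selected to meet the power budget. Poltyrev [3] isolated the first stage. In his model the code is an infinite constellation (IC), and its normalized log density (NLD) takes the place of the rate.

Dispersion analysis [5], [6] asks how fast the best performance approaches capacity when the error probability $\epsilon$ is fixed and the block length $n$ grows. For ICs over the AWGN channel, Ingber, Zamir and Feder [4] proved that the highest NLD is

$$\delta^*(n,\epsilon)=\delta^*-\sqrt{\frac Vn}\,Q^{-1}(\epsilon)+\frac{\ln n}{2n}+O\Big(\frac1n\Big),\tag{1}$$

where $\delta^*$ is Poltyrev's capacity and $V$ is the dispersion.

Vituri's thesis [1], building on work with Feder [2], found $\delta^*$ and $V$ for scalar fading channels and for Rayleigh channels with $t$ transmit and $r\ge t$ receive antennas. Its remainder is $O(\ln n/n)$, and it requires *full dimensional transmission* (FDT): the IC must occupy all $nt$ dimensions. The thesis conjectures that (1) holds under FDT. It also conjectures that, without FDT, capacity is attained by using a fixed number of antennas. The general dispersion and the case $t>r$ are left open.

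In this paper we prove the first conjecture, disprove the second, and find the capacity and dispersion without FDT for all $t$ and $r$. We assume i.i.d. fading with a finite third logarithmic moment. For a complex channel the capacity is

$$\delta^*=\max_{0\preceq K\preceq I}E\ln\det\Big(I-K+K\frac{H^\dagger H}{\pi e\sigma^2}\Big),$$

provided that this number is positive. FDT corresponds to $K=I$, and switching antennas off corresponds to a projection $K$. Fractional eigenvalues of $K$ are realized by subspaces that are spread over many channel uses, and they can be strictly better.

The third-order term under FDT needs only a standard lattice bound. The main work is the optimization over subspaces. The converse uses a chain rule that turns any subspace into a sequence of causally chosen matrices $K$. The direct part realizes an optimal $K$ by a subspace, at a total cost of $O(1)$ nats.

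Sections 2 and 3 give the definitions and the earlier results. Section 4 states the main result, and Sections 5 and 6 prove its converse and direct parts. Section 7 treats Rayleigh fading, and Section 8 concludes. Three single-letter arguments are deferred to the appendices.

## 2. Basic Definitions

### 2.1 Notation

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $a=\frac12$ or $a=1$ respectively. We write $\Phi=1-Q$ for the standard normal CDF, $Z$ for a standard normal variable independent of everything else, and $\Gamma_m$ for a Gamma variable of shape $m$ and unit scale. Matrix norms are operator norms, and $\ln0=-\infty$. Positive constants $c,C$ may change from line to line. They do not depend on $n$ or on the constellation.

### 2.2 Channel Model

The channel is

$$y_i=H_ix_i+z_i,\qquad i=1,\dots,n.$$

The matrices $H_i\in\mathbb F^{r\times t}$ are i.i.d. and known only to the receiver. The noise is independent of them, with i.i.d. $N(0,\sigma^2)$ or $CN(0,\sigma^2)$ entries. Put

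$$A_i=\frac{a}{\pi e\sigma^2}H_i^\dagger H_i,\qquad \mathbf H=\operatorname{diag}(H_1,\dots,H_n),\qquad \mathbf A=\operatorname{diag}(A_1,\dots,A_n).$$

Generic copies are denoted by $H$ and $A$. Except in Theorem 1, we assume

$$E\ln^3(1+\|H\|)<\infty.\tag{2}$$

Atoms and rank-deficient matrices are allowed.

### 2.3 Infinite Constellations

An IC is a locally finite subset $S$ of an $\mathbb F$-linear subspace $W\subseteq\mathbb F^{nt}$. We write $l=\dim W\ge1$ and $m=al$, so the real dimension is $2m$. Let $\mathrm{Cb}(b)$ be the centered cube of side $b$ in orthonormal coordinates of $W$. The density and the NLD are

$$\gamma=\limsup_{b\to\infty}\frac{|S\cap \mathrm{Cb}(b)|}{b^{2m}},\qquad \delta=\frac1n\ln\gamma .$$

Given $\mathbf H$, average the maximum likelihood (ML) error probability over $S\cap\mathrm{Cb}(b)$ and take the upper limit in $b$. The expectation of the result over $\mathbf H$ is $P_e(S)$. An error is counted whenever $\mathbf H$ is not injective on $W$.

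We study the supremum $\delta^*(n,\epsilon)$ of $\delta$ subject to $P_e(S)\le\epsilon$, for fixed $0<\epsilon<1$, in three settings:

- *FDT:* $l=nt$.
- *Free dimension:* any $W$ is allowed.
- *Prescribed dimension $\rho$:* any $W$ with $|l-\rho n|\le t+1$ is allowed.

As in [1, Section 5.7], densities in different dimensions are compared in a fixed unit of length.

If the columns of $U$ are an orthonormal basis of $W$, define

$$X_W=\ln\det(U^\dagger\mathbf AU).$$

The map $\mathbf H$ multiplies volumes in $W$ by $J=(\pi e\sigma^2/a)^m e^{aX_W}$.

## 3. Previous Results

### 3.1 Dispersion of ICs in fading channels

Theorems 4.1 and 5.1 of [1] concern, respectively, real scalar fading with a power-law density near zero and complex Rayleigh fading with $t\le r$. They state that under FDT

$$\delta^*(n,\epsilon)=\delta^*-\sqrt{V/n}\,Q^{-1}(\epsilon)+O(\ln n/n),$$

where

$$\delta^*=aE\ln\det A,\qquad V=at+a^2\operatorname{Var}(\ln\det A).\tag{3}$$

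The converse in [1] already contains the term $\frac{\ln n}{2n}$, but the direct part does not.

Section 5.7 of [1] studies *block diagonal unitary transmission* (BDUT), in which $W$ is a direct sum of subspaces of the individual channel uses. For Rayleigh fading its capacity is

$$\delta_{\rm BDUT}=\max_{1\le k\le t}E\ln\det A_{[k]},$$

where $A_{[k]}$ is the leading $k\times k$ block of $A$. This is conjectured there to be the capacity with free dimension.

ICs of reduced dimension over quasi-static channels were studied by Yona and Feder [7]. The dispersion of power-constrained coherent MIMO channels was studied by Collins and Polyanskiy [8].

### 3.2 Related results on log-determinants

When $t=1$ and the fading consists of erasures, $X_W$ is the log-determinant of a random subframe. Bounds on such quantities by the Cauchy–Binet formula, Gaussian matrices and moments of Wishart determinants appear in [9], [10], and structured frames are treated in [11]. For $t=1$, the first-order value of $X_W$ for an isotropically random $W$ can also be computed by free probability [12].

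Our single-letter problem for $t=1$ is Kelly's betting problem [13]. Definition 1 below is modeled on the central condition of van Erven et al. [14].

## 4. Main Result

**Theorem 1 (FDT).** *If $E|\ln\det A|^3<\infty$, then under FDT the expansion (1) holds with $\delta^*$ and $V$ given by (3). It is achieved by lattices.*

Call a Hermitian matrix $K\in\mathbb F^{t\times t}$ a *kernel* if $0\preceq K\preceq I$. Define

$$M(K,A)=I-K+K^{1/2}AK^{1/2},\qquad \phi(K,A)=\ln\det M(K,A)=\ln\det(I-K+KA).$$

For real $u$, let

$$\Psi(u)=\max_KE\phi(K,e^uA),$$

and let $\mathcal K_u$ be the set of maximizers. For $K\in\mathcal K_u$ put

$$V_u(K)=a\operatorname{tr}K+a^2\operatorname{Var}\phi(K,e^uA).$$

Let $\mathcal C_u\subset\mathbb R^2$ be the convex hull of the points $(\operatorname{tr}K,V_u(K))$, $K\in\mathcal K_u$. It is nonempty and compact by Lemmas 1 and 2 below.

A *symmetry* is a unitary matrix $R$ for which $R^\dagger AR$ has the law of $A$.

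**Definition 1 (Nondegenerate fading).** The law of $A$ is *nondegenerate* if there are $K^*\in\mathcal K_0$, constants $\eta,C>0$ and a measurable choice of symmetries $R_K$ such that, for all kernels $K$ and all $|u|\le\eta$,

$$E\exp\Big\{\eta\big[\phi(K,e^uA)-\phi(K^*,R_K^\dagger AR_K)-u\operatorname{tr}K^*\big]\Big\}\le e^{Cu^2}.\tag{4}$$

**Theorem 2 (Dispersion without FDT).** *Let $t,r\ge1$ and assume (2). Consider either of the following settings.*

*(a) Free dimension, with $\Psi(0)>0$. Put $u=0$ and $\delta^*=a\Psi(0)$, and let $\mathcal V$ be the set of second coordinates of $\mathcal C_0$.*

*(b) Prescribed dimension $0<\rho<E\operatorname{rank}H$. Let $u$ minimize $\Psi(u)-\rho u$. Put $\delta^*=a(\Psi(u)-\rho u)$ and $\mathcal V=\{V:(\rho,V)\in\mathcal C_u\}$.*

*Let $V_\epsilon=\min\mathcal V$ for $\epsilon\le\frac12$, and $V_\epsilon=\max\mathcal V$ otherwise. Then*

$$\delta^*(n,\epsilon)=\delta^*-\sqrt{\frac{V_\epsilon}n}\,Q^{-1}(\epsilon)+o\Big(\frac1{\sqrt n}\Big).$$

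*Lattices achieve the right-hand side of (1) with $V=V_\epsilon$. If the law of $e^uA$ is nondegenerate, then (1) holds with $V=V_\epsilon$.*

**Proposition 1.** *Under (2), the law of $A$ is nondegenerate in each of the following cases.*

1. *$t=1$ and $\Pr\{A\ne1\}>0$.*
2. *All moments of $\|H\|$ are finite, $\mathcal K_0$ is the orbit under the symmetries of one kernel $K^*\prec I$, and $E\phi(K,A)\le\Psi(0)-c\operatorname{dist}(K,\mathcal K_0)^2$ for all kernels $K$.*

*Proof.* See Appendix C. ∎

**Corollary 1 (One transmit antenna).** *Let $t=1$, assume (2), and suppose that $A$ is not constant. If $EA>1$, then (1) holds for free dimension with*

$$\delta^*=a\max_{0\le p\le1}E\ln(1-p+pA),\qquad V=ap^*+a^2\operatorname{Var}\ln(1-p^*+p^*A),$$

*where $p^*$ is the maximizer. Expansion (1) also holds for every prescribed dimension $0<\rho<\Pr\{A>0\}$, with the constants of Theorem 2(b).*

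*Proof.* The function $E\ln(1-p+pA)$ is strictly concave and has slope $EA-1$ at zero. Apply Theorem 2 and Proposition 1. ∎

We need two facts about the single-letter problem. Write $F(K)=E\phi(K,A)$, and omit $u$ from the notation when $u=0$.

If $M=M(K,A)$ is invertible, let $\kappa_1,\dots,\kappa_t\in[0,1]$ be the eigenvalues of $M^{-1/2}K^{1/2}AK^{1/2}M^{-1/2}$. Then

$$\phi(K,e^uA)=\phi(K,A)+\sum_{j=1}^t\ln(1-\kappa_j+e^u\kappa_j).\tag{5}$$

The first two derivatives at $u=0$ are

$$\kappa(K,A)=\sum_j\kappa_j,\qquad w(K,A)=\sum_j\kappa_j(1-\kappa_j).$$

If $M$ is singular, then $\phi(K,e^uA)=-\infty$ for every $u$.

**Lemma 1 (Optimal kernels).**

1. *$\mathcal K$ is nonempty and compact.*
2. *If $K\in\mathcal K$, then $E\kappa(K,A)=\operatorname{tr}K$. Moreover, $Ew(K,A)>0$ unless $K$ is a projection.*
3. *In setting (b), a minimizer $u$ exists and $\mathcal V$ is nonempty.*

*Proof.* See Appendix A. ∎

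**Lemma 2 (Regularization).** *There is a continuous function $s\ge0$ on the kernels, vanishing exactly on $\mathcal K$, such that $\tilde\phi(K,A)=\ln\det(M(K,A)+s(K)I)$ satisfies*

$$E\tilde\phi(K,A)=\Psi-s(K),\qquad \sup_KE|\tilde\phi(K,A)|^3<\infty .$$

*The function $v(K)=\operatorname{Var}\tilde\phi(K,A)$ is continuous. The least eigenvalue $\lambda(K,A)$ of $M(K,A)+s(K)I$ satisfies $\Pr\{\lambda\le x\}\le Cx$ for all $K$ and $x>0$.*

*Proof.* See Appendix B. ∎

**Reduction to $u=0$.** Multiplying both the noise and the IC by $e^{-u/2}$ preserves $P_e$. It replaces $A$ by $e^uA$ and adds $aul$ to $\ln\gamma$. In setting (b) this addition is $au\rho n+O(1)$. We therefore assume from now on that the $u$ of Theorem 2 is zero, so that $\delta^*=a\Psi$ in both settings.

## 5. Converse Part

We first reduce the problem to the distribution of $X_W$. We then bound this distribution for an arbitrary subspace.

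### 5.1 The Sphere Packing Bound

When $\mathbf H$ is injective on $W$, let $z'$ be the projection of the noise on $\mathbf HW$. Then $\|z'\|^2=(\sigma^2/a)\Gamma_m$, with $\Gamma_m$ independent of $\mathbf H$. The ball of radius $\|z'\|$ in $\mathbf HW$ has volume $\mathsf v=\pi^m\|z'\|^{2m}/\Gamma(m+1)$. Define

$$Y=\ln\frac{\gamma\,\mathsf v}{J}=\ln\gamma-aX_W+N_m-c_m,\tag{6}$$

where

$$N_m=m\ln(\Gamma_m/m),\qquad c_m=\ln\Gamma(m+1)-m\ln m+m=\tfrac12\ln m+O(1).$$

Set $Y=+\infty$ if $X_W=-\infty$.

The next bound is that of [1], [4], applied inside $W$.

**Lemma 3 (Sphere packing).** *Every IC satisfies $P_e(S)\ge\Pr\{Y>0\}$.*

*Proof.* Fix $\mathbf H$ injective on $W$, and let $\psi(x)=\Pr\{\mathsf v\le x\}$. The density of $z'$ decreases with the radius. Hence $\psi$ is concave, and $z'$ falls in any set of volume $x$ with probability at most $\psi(x)$.

For each point of $S\cap\mathrm{Cb}(b)$, intersect its decision region with the ball of radius $\tau$ about its image. These sets are disjoint and lie in the $\tau$-neighborhood of $\mathbf H\,\mathrm{Cb}(b)$, which has volume $(J+o(1))b^{2m}$. By Jensen's inequality, the average success probability is at most

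$$\Pr\{\|z'\|>\tau\}+\psi\Big(\frac{(J+o(1))b^{2m}}{|S\cap\mathrm{Cb}(b)|}\Big).$$

Let $b\to\infty$ along a sequence attaining $\gamma$, let $\tau\to\infty$, and average over $\mathbf H$. ∎

The density of $\sqrt mZ$ is at most $m^{-1/2}$. Thus, for variables $X,X'$ and an event $\mathcal E$ that are jointly independent of $Z$,

$$\Pr\{X+\sqrt mZ<x\}\le\Pr\{X'+\sqrt mZ<x\}+\Pr\{\mathcal E^c\}+\frac{E[(X'-X)^+1_{\mathcal E}]}{\sqrt m}.\tag{7}$$

The Berry–Esseen theorem for $2\Gamma_m\sim\chi^2_{2m}$ gives, uniformly in $x$,

$$\Pr\{N_m\le x\sqrt m\}=\Phi\big(\sqrt m(e^{x/\sqrt m}-1)\big)+O(m^{-1/2})=\Phi(x)+O(m^{-1/2}).$$

Also, $E\min(1,e^Y)=\Pr\{Y+\mathsf e>0\}$ for an independent unit exponential $\mathsf e$. Combining these facts with (6) and (7), both $\Pr\{Y>0\}$ and $E\min(1,e^Y)$ equal

$$\Pr\Big\{aX_W+\sqrt mZ<\ln\gamma-\tfrac12\ln m\Big\}+O(m^{-1/2}),\tag{8}$$

with an absolute implied constant.

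### 5.2 A Chain Rule for Subspaces

Let $U_j$ be the $t\times l$ block of $U$ belonging to channel use $j$. A *configuration* is a set $T\subseteq\{1,\dots,n\}$ together with matrices $B_j\succeq0$, $j\in T$. Put

$$\Omega_T=\sum_{j\in T}U_j^\dagger B_jU_j+\sum_{j\notin T}U_j^\dagger U_j,\qquad K_j(T)=U_j\Omega_T^{-1}U_j^\dagger\quad(j\notin T).$$

Note that $\Omega_\emptyset=I$.

**Lemma 4 (Chain rule).** *If $\Omega_T$ is invertible and $j\notin T$, then $K_j(T)$ is a kernel and*

$$\ln\det\Omega_{T\cup\{j\}}=\ln\det\Omega_T+\phi(K_j(T),B_j).\tag{9}$$

*If all the $B_j$ are positive definite, then*

$$l=\sum_{j\notin T}\operatorname{tr}K_j(T)+\sum_{j\in T}\kappa\big(K_j(T\setminus\{j\}),B_j\big).\tag{10}$$

*If two positive definite configurations agree outside two indices, then their kernels satisfy*

$$\sum_{j\notin T\cup T'}\|K_j(T)-K'_j(T')\|\le4t.\tag{11}$$

*Proof.* Since $\Omega_T\succeq U_j^\dagger U_j$, the matrix $K_j(T)$ is a kernel. Equation (9) is Sylvester's determinant identity applied to $\Omega_T+U_j^\dagger(B_j-I)U_j$.

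For (10), expand $l=\operatorname{tr}(\Omega_T^{-1}\Omega_T)$ over $j$. The term of an index $j\in T$ is the derivative at $u=0$ of $\ln\det\Omega_T$ when $B_j$ is replaced by $e^uB_j$. Evaluate this derivative by (9) and (5).

For (11), let $\mathbf B$ be block diagonal, with blocks $B_j$ on $T$ and $I$ elsewhere. Then $K_j(T)$ is a diagonal block of the orthogonal projection on $\mathbf B^{1/2}W$. The vectors of $W$ that vanish at the two exceptional indices have the same image in both configurations. The two ranges therefore share a subspace of codimension at most $2t$ in each, so the projections differ by at most $4t$ in trace norm. Keeping only the diagonal blocks does not increase this norm. ∎

### 5.3 Normal Approximation

Equation (9) writes $X_W$ as a sum in which each kernel depends on the earlier fading. Such dependence could in principle steer the variance. The next lemma excludes this by visiting the channel uses in random order.

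**Lemma 5.** *Let $W_n\subseteq\mathbb F^{nt}$ satisfy $\dim W_n/n\to\rho'$ along some sequence of block lengths. Along a subsequence, one of the following holds.*

1. *$\Pr\{X_{W_n}>n(\Psi-c)\}\to0$ for some $c>0$.*
2. *There is a probability measure $\mu$ on $\mathcal K$ with $\int\operatorname{tr}K\,d\mu=\rho'$ such that $X_{W_n}\le n\Psi+\sqrt n\,\xi_n$, where $\xi_n$ converges in law to $N(0,\int v\,d\mu)$.*

*Proof.* **Step 1: a martingale bound.** Take $B_j=A_j+n^{-2}I$. Let $j_1,\dots,j_n$ be a uniformly random ordering, independent of the fading. Put $T_i=\{j_1,\dots,j_i\}$ and $K_i=K_{j_i}(T_{i-1})$.

The kernel $K_i$ is determined by the ordering and $A_{j_1},\dots,A_{j_{i-1}}$, and $A_{j_i}$ is independent of these. By monotonicity and (9), $X_{W_n}\le\sum_i\phi(K_i,B_{j_i})$. Moreover,

$$\phi(K,A+n^{-2}I)\le\tilde\phi(K,A)+t\ln\Big(1+\frac{1}{n^2\lambda(K,A)}\Big)\le\tilde\phi(K,A)+\frac{t}{n\sqrt{\lambda(K,A)}}.$$

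Lemma 2 gives $E\lambda^{-1/2}\le C$. Hence

$$X_{W_n}\le n\Psi-\sum_is(K_i)+\sum_i\Delta_i+\zeta_n,\qquad E|\zeta_n|\le C.\tag{12}$$

Here $\Delta_i=\tilde\phi(K_i,A_{j_i})-\Psi+s(K_i)$ are martingale differences. They have conditional variances $v(K_i)$ and uniformly bounded third absolute moments.

**Step 2: the empirical law of the kernels.** Let $\mu_n$ be the average of the laws of $K_1,\dots,K_n$. Pass to a subsequence along which $\mu_n$ converges weakly to some $\mu$. We claim that, for every continuous $g$,

$$\frac1n\sum_ig(K_i)\to\int g\,d\mu\quad\text{in probability}.\tag{13}$$

By uniform approximation we may take $g$ Lipschitz. Let $\mathcal F_i$ be generated by the pairs $(j_k,A_{j_k})$, $k\le i$, and set

$$g_i=E[g(K_i)\mid\mathcal F_{i-1}]=\frac1{n-i+1}\sum_{j\notin T_{i-1}}g(K_j(T_{i-1})).$$

The martingale $\sum_i(g(K_i)-g_i)$ has variance $O(n)$.

To control $g_i$, we use the transposition coupling for random permutations, as in [15]. Fix $k<i$, condition on $\mathcal F_{k-1}$, and compare two values $(j,A)$ and $(j',A')$ of the $k$th pair. Couple the continuations by exchanging the labels $j,j'$ and keeping all later fading matrices in the same temporal order.

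The resulting configurations at time $i-1$ agree outside $\{j,j'\}$. By (11), their values of $g_i$ differ by at most $C/(n-i+1)$. This bounds each increment of the Doob martingale of $g_i$, so

$$\operatorname{Var}g_i\le \frac{Cn}{(n-i+1)^2},\qquad \frac1n\sum_iE|g_i-Eg_i|=O\Big(\frac{\ln n}{\sqrt n}\Big).$$

This proves (13).

**Step 3: the two alternatives.** If $\int s\,d\mu>0$, then (12) and (13) give the first alternative. Otherwise $\mu$ is supported on $\mathcal K$.

In that case, by (13), the conditional variances of the variables $\Delta_i/\sqrt n$ have a sum tending in probability to the constant $\int v\,d\mu$. Their third absolute moments have a sum tending to zero. These are sufficient conditions for the martingale central limit theorem [16, Chapter 3]. Thus $\xi_n=(\sum_i\Delta_i+\zeta_n)/\sqrt n$ has the stated limit.

**Step 4: the dimension.** Put $\bar\kappa_n(K)=E\kappa(K,A+n^{-2}I)$. Given $T_i$ and the fading, $j_i$ is uniform in $T_i$ and $j_{i+1}$ is uniform outside it. Taking expectations in (10) gives

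$$l=(n-i)E\operatorname{tr}K_{i+1}+i\,E\bar\kappa_n(K_i),\qquad 1\le i\le n,$$

where the first term is absent for $i=n$. Summing over $i$ yields

$$\Big|\frac ln-\int\operatorname{tr}K\,d\mu_n\Big|\le\int|\bar\kappa_n(K)-\operatorname{tr}K|\,d\mu_n+O(1/n).$$

If $K^{(n)}\to K\in\mathcal K$, then $M(K,A)$ is almost surely invertible. Bounded convergence and Lemma 1 give $\bar\kappa_n(K^{(n)})\to\operatorname{tr}K$. By Skorokhod's representation theorem, the last integral therefore tends to zero. Hence $\int\operatorname{tr}K\,d\mu=\rho'$. ∎

### 5.4 Proof of Converse Part

**Theorem 1.** Here $X_W=\sum_i\ln\det A_i$. Thus $aX_W+\sqrt mZ$ is distributed as a sum of $n$ i.i.d. terms with the mean and variance in (3). By the Berry–Esseen theorem, (8) equals

$$\Phi\Big(\frac{\ln\gamma-\frac12\ln n-n\delta^*}{\sqrt{nV}}\Big)+O(n^{-1/2}).\tag{14}$$

Lemma 3 and inversion of $\Phi$ near $\epsilon$ give the upper bound in (1).

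**Theorem 2: small dimensions.** In setting (a) it suffices to consider $\ln\gamma\ge\frac34an\Psi$. For every $u$, eigenvalue interlacing gives

$$X_W\le\sum_i\ln\det(I+e^uA_i)-ul .$$

Choose $u<0$ with $E\ln\det(I+e^uA)<\Psi/4$. If $l\le n\Psi/(4|u|)$, then $X_W\le n\Psi/2$ with probability tending to one, uniformly in $W$. The family $N_m/\sqrt m$ is tight, so (6) and Lemma 3 give $P_e\to1$. We may therefore assume $l\ge cn$ in both settings.

**Theorem 2: the second-order term.** Suppose that, for infinitely many $n$, some IC has $P_e\le\epsilon$ and $\ln\gamma\ge an\Psi+x\sqrt n$. Pass to a subsequence with $l/n\to\rho'>0$ and apply Lemma 5.

By Lemma 3 and (8), the first alternative would force $P_e\to1$. The second gives

$$\epsilon\ge\Phi(x/\sqrt{V'}),\qquad V'=a\rho'+a^2\int v\,d\mu=\int V(K)\,d\mu .$$

The point $(\rho',V')$ lies in $\mathcal C$, and $\rho'=\rho$ in setting (b). Thus $V'\in\mathcal V$, and

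$$x\le-\sqrt{V'}\,Q^{-1}(\epsilon)\le-\sqrt{V_\epsilon}\,Q^{-1}(\epsilon).$$

**Theorem 2: the third-order term.** Assume (4), and put $\rho^*=\operatorname{tr}K^*$.

Let $K\in\mathcal K$. At $u=0$ the exponent in (4) has mean zero, so it vanishes almost surely by the equality case of Jensen's inequality. Hence $v(K)=v(K^*)$. Jensen's inequality also gives $E\phi(K,e^uA)\le\Psi+u\rho^*+Cu^2$ for small $|u|$, so $\operatorname{tr}K=\rho^*$ by Lemma 1. Thus $\mathcal C$ is a single point and $V_\epsilon=V(K^*)$.

Fix $W$ and $|u|\le\eta$. Apply (9) in the natural order with $B_i=e^uA_i$, obtaining kernels $K_i$. If some $\Omega_T$ is singular, then $X_W=-\infty$, and we set the later kernels to zero. In all cases

$$X_W+ul\le\sum_i\phi(K_i,e^uA_i).$$

Each $K_i$ depends only on the past. The matrices $A_i'=R_{K_i}^\dagger A_iR_{K_i}$ are therefore i.i.d. with the law of $A$. Put $S_n=\sum_i\phi(K^*,A_i')$. Iterating (4) gives

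$$E\exp\{\eta[X_W-S_n+u(l-n\rho^*)]\}\le e^{Cnu^2}.$$

Write $l-n\rho^*=d\sqrt n$, and choose $u=c_1d/\sqrt n$ with $c_1=\min(\eta/t,\eta/(2C))$. Then $|u|\le\eta$, and with $c=c_1/2$,

$$E\exp\{\eta(X_W-S_n+cd^2)\}\le1,\qquad\text{so}\qquad E(X_W-S_n+cd^2)^+\le1/\eta .$$

Lemma 3, (7) and (8) now imply

$$\epsilon\ge\Pr\Big\{aS_n-acd^2+\sqrt mZ<\ln\gamma-\tfrac12\ln m\Big\}-\frac C{\sqrt n}.$$

The variance of $aS_n+\sqrt mZ$ is $nV_\epsilon+ad\sqrt n$, which is at least $m\ge cn$. The Berry–Esseen theorem gives

$$\ln\gamma\le an\Psi-acd^2-\sqrt{nV_\epsilon+ad\sqrt n}\;Q^{-1}(\epsilon)+\tfrac12\ln n+C .$$

The square root differs from $\sqrt{nV_\epsilon}$ by at most $C|d|$, and $C|d|-acd^2$ is bounded above. This proves the upper bound in (1). ∎

## 6. Direct Part

We first bound the error probability of the best lattice in a given subspace. We then construct the subspace.

### 6.1 The Maximum Likelihood Bound

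The following is the usual random lattice argument, as in [3], [4].

**Lemma 6.** *If $2m\ge2$, then for every $\gamma>0$ there is a lattice $\Lambda\subset W$ of density $\gamma$ with $P_e(\Lambda)\le E\min(1,e^Y)$.*

*Proof.* Siegel's theorem [17] provides a random lattice of density $\gamma$ such that

$$E\sum_{x\in\Lambda\setminus\{0\}}f(x)=\gamma\int_Wf$$

for every nonnegative integrable $f$. Fix $\mathbf H$ injective on $W$, and fix $z'$. An error requires a nonzero $x\in\Lambda$ with $\|\mathbf Hx-z'\|\le\|z'\|$. The expected number of such points is $\gamma\mathsf v/J=e^Y$. Hence the conditional error probability, averaged over lattices, is at most $\min(1,e^Y)$. Average over $\mathbf H$ and $z'$, and choose a lattice no worse than the mean. ∎

### 6.2 Construction of the Subspace

Fix $K',K''\in\mathcal K$ and $\theta\in[0,1]$ with $\theta\operatorname{tr}K'+(1-\theta)\operatorname{tr}K''>0$. Let $K_i=K'$ for $i\le\theta n$ and $K_i=K''$ otherwise. Let $l$ be an integer nearest to $\sum_i\operatorname{tr}K_i$, and put $S_n=\sum_i\phi(K_i,A_i)$.

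**Lemma 7 (Realization of optimal kernels).** *There are a deterministic subspace $W$ of dimension $l$ and a fading event $\mathcal E$ such that*

$$\Pr\{\mathcal E^c\}=O(1/n),\qquad E[(S_n-X_W)^+1_{\mathcal E}]=O(1).$$

*Proof.* Let $\mathbf K=\operatorname{diag}(K_1,\dots,K_n)$. If $\mathbf K$ is a projection, its range gives $X_W=S_n$. Assume that it is not.

Let $W_1$ be the eigenspace of $\mathbf K$ for the eigenvalue $1$, and let $k=\dim W_1$. Let $W_*$ be spanned by the eigenvectors with eigenvalues $p_1,\dots,p_N\in(0,1)$. These eigenvalues come from a fixed finite set. Both $N$ and $q=l-k$ are of order $n$, and $q\le N$.

On $W_*$ put $L=\operatorname{diag}(p_j/(1-p_j))$. Let $G$ be an $N\times q$ matrix of i.i.d. standard Gaussian entries in $\mathbb F$, independent of the fading, and define

$$W=W_1\oplus\operatorname{range}(L^{1/2}G).$$

Since $S_n$ is finite almost surely, the compression $\mathbf A_{11}$ of $\mathbf A$ to $W_1$ is invertible. Let $B$ be its Schur complement in the compression of $\mathbf A$ to $W_1\oplus W_*$. Set

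$$D=L^{1/2}BL^{1/2},\qquad h(u)=\sum_i\big[\phi(K_i,e^uA_i)-\phi(K_i,A_i)\big].$$

The block determinant formula gives

$$e^{X_W}=\det\mathbf A_{11}\,\frac{\det(G^\dagger DG)}{\det(G^\dagger LG)},\qquad e^{S_n+h(u)}=e^{ku}\det\mathbf A_{11}\,\frac{\det(I+e^uD)}{\det(I+L)}.\tag{15}$$

Thus $e^{S_n-X_W}=\chi_1\chi_2$, where

$$\chi_1=\frac{\det(G^\dagger LG)}{(q/e)^q\det(I+L)},\qquad \chi_2=\frac{(q/e)^q\det(I+D)}{\det(G^\dagger DG)} .$$

**The first factor.** By the Cauchy–Binet formula,

$$E\chi_1=\frac{q!}{(q/e)^q}\Pr\Big\{\sum_j\beta_j=q\Big\},$$

where the $\beta_j$ are independent Bernoulli$(p_j)$ variables. The prefactor is $O(\sqrt n)$. The sum contains a binomial variable with a fixed parameter and order $n$ trials, so the probability is $O(n^{-1/2})$. Hence $E(\ln\chi_1)^+\le E\chi_1\le C$.

**The second factor.** We use the Gaussian integrals

$$\det(G^\dagger DG)^{-a}=\Big(\frac a\pi\Big)^{aq}\int_{\mathbb F^q}e^{-a\,x^\dagger G^\dagger DGx}dx,\qquad E_Ge^{-a\,x^\dagger G^\dagger DGx}=\det(I+\|x\|^2D)^{-a}.$$

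Pass to polar coordinates with $\|x\|^2=e^u$. By (15) and Stirling's formula,

$$E_G\chi_2^{\,a}=\frac{(aq/e)^{aq}}{\Gamma(aq)}\int_{\mathbb R}e^{a(lu-h(u))}du\le C\sqrt n\int_{\mathbb R}e^{a(lu-h(u))}du.\tag{16}$$

Both $h'(0)=\sum_i\kappa(K_i,A_i)$ and $h''(0)=\sum_iw(K_i,A_i)$ are sums of independent bounded variables. Put $y=l-h'(0)$. Lemma 1 gives $|Ey|\le\frac12$ and $Eh''(0)\ge12c_0n$ for some $c_0>0$ and all large $n$. Hence $Ey^2=O(n)$. By Chebyshev's inequality, the event

$$\mathcal E=\{h''(0)\ge6c_0n,\ |y|\le c_0n\}$$

has probability $1-O(1/n)$.

Equation (5) implies $h''(u)\ge e^{-|u|}h''(0)$. Integrate twice and use $|u|-1+e^{-|u|}\ge\frac13\min(u^2,|u|)$. On $\mathcal E$ this gives

$$lu-h(u)\le yu-2c_0n\min(u^2,|u|)\le\frac{y^2}{4c_0n}-c_0n\min(u^2,|u|).$$

Therefore (16) is at most $Ce^{Cy^2/n}$ on $\mathcal E$, and there

$$E_G(\ln\chi_2)^+\le a^{-1}\ln(1+E_G\chi_2^{\,a})\le C(1+y^2/n).$$

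Averaging over the fading bounds $E[(S_n-X_W)^+1_{\mathcal E}]$ by a constant when $G$ is random. Some fixed $G$ of full rank satisfies the same bound. ∎

### 6.3 Proof of Direct Part

For Theorem 1, Lemma 6 and (8) give a lattice whose error probability is at most (14). This is at most $\epsilon$ for large $n$ if

$$\ln\gamma=n\delta^*-\sqrt{nV}\,Q^{-1}(\epsilon)+\tfrac12\ln n-C\tag{17}$$

and $C$ is large enough.

For Theorem 2(a), choose $K'=K''\in\mathcal K$ with $V(K')=V_\epsilon$. Its trace is positive because $\Psi>0$.

For Theorem 2(b), the point $(\rho,V_\epsilon)$ lies on the boundary of the planar convex hull $\mathcal C$. It is therefore a convex combination of the points of two kernels $K',K''\in\mathcal K$, with weights $\theta$ and $1-\theta$. The resulting dimension satisfies $|l-\rho n|\le t+1$.

In both settings, Lemmas 6 and 7, together with (7) and (8), give a lattice with

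$$P_e\le\Pr\Big\{aS_n+\sqrt mZ<\ln\gamma-\tfrac12\ln m\Big\}+O(n^{-1/2}).$$

The variable $aS_n+\sqrt mZ$ has mean $n\delta^*$ and variance $nV_\epsilon+O(1)$. It is distributed as a sum of $n$ independent terms with bounded third absolute moments, by Lemma 2. The Berry–Esseen theorem shows that (17), with $V=V_\epsilon$ and $C$ large, gives $P_e\le\epsilon$. This completes the proofs of Theorems 1 and 2. ∎

## 7. Comparison to Block Diagonal Transmission

**Theorem 3.** *Let $H$ have i.i.d. $CN(0,1)$ entries, let $t\le r$, and suppose that $\nu=\pi e\sigma^2<r$. Then $\Psi(0)>0$, and the capacity $\delta^*$ with free dimension satisfies the following.*

1. *If $\nu\le r-t$, then $\delta^*=\delta_{\rm BDUT}=E\ln\det A$. If $\nu<r-t$, then (1) holds with the constants (3).*
2. *If $r-t<\nu<r$ and $\nu$ is not an integer, then $\delta^*>\delta_{\rm BDUT}$.*

*Proof.* The squared distance of the $k$th column of $H$ from the span of the preceding columns is distributed as $\Gamma_{r-k+1}$, and these distances are independent. For $K=\operatorname{diag}(1,\dots,1,p,0,\dots,0)$, with $p$ in position $k$, we get

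$$F(K)=E\ln\det A_{[k-1]}+E\ln\big(1-p+p\,\Gamma_{r-k+1}/\nu\big).$$

The slope is $(r-k+1)/\nu-1$ at $p=0$. At $p=1$ it is $1-\nu/(r-k)$, read as $-\infty$ when $k=r$. Taking $k=1$ shows that $\Psi(0)>0$.

The coordinate projection of rank $k$ can thus be optimal only if $\nu\le r-k$. If $k<t$, varying position $k+1$ shows that $\nu\ge r-k$ is also necessary. Under the hypothesis of part 2, no $k$ meets these conditions. Since $\delta_{\rm BDUT}$ is the largest value of $F$ on these projections, part 2 follows.

For part 1, unitary invariance allows us to take $K=\operatorname{diag}(p_1,\dots,p_t)$. Then

$$\frac{\det(I-K+KA)}{\det A}=\sum_{T\subseteq\{1,\dots,t\}}\prod_{j\in T}p_j\prod_{j\notin T}(1-p_j)\,\frac{\det A_T}{\det A},$$

where $A_T$ is a principal submatrix. For $|T|=k$,

$$E\frac{\det A_T}{\det A}=\prod_{j=k+1}^t\frac\nu{r-j}\le1 .$$

Hence $Ee^{\phi(K,A)-\phi(I,A)}\le1$, and $K=I$ is optimal by Jensen's inequality. If $\nu<r-t$, the same bound holds for $e^uA$ when $|u|$ is small. By Jensen's inequality again, this gives (4) with $K^*=R_K=I$ and small $\eta$. ∎

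In particular, when $t=r$, BDUT is strictly suboptimal for every $\pi e\sigma^2<1$. For an example, take $t=r=1$ and $\nu=e^{-\gamma_{\rm E}}$, where $\gamma_{\rm E}$ is Euler's constant. Then $\delta_{\rm BDUT}=0$, whereas $K=\frac12$ already gives

$$\delta^*\ge e^\nu\int_\nu^\infty\frac{e^{-x}}x\,dx-\ln2\approx0.169\ \text{nats per channel use}.$$

## 8. Summary and Conclusions

Under FDT, the third-order term of the optimal NLD is $\frac{\ln n}{2n}$. In the settings of Theorem 2, capacity and dispersion are given by an optimization over $t\times t$ kernels, for any numbers of antennas. Antenna selection reaches only the projections among these kernels, and over the Rayleigh channel it can lose capacity.

Without FDT, our third-order converse requires nondegeneracy. We verified it for one transmit antenna with nonconstant gain, for Rayleigh fading with $\pi e\sigma^2<r-t$, and under the hypotheses of Proposition 1(2). We have not verified it for the remaining Rayleigh channels with $t\ge2$. The constant term, fading with memory and the endpoint $\rho=E\operatorname{rank}H<t$ are not treated here.

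## Appendix A. Proof of the Optimal Kernels Lemma

**Part 1.** The map $K\mapsto\phi(K,A)$ is continuous into $[-\infty,\infty)$ and bounded above by $t\ln(1+\|A\|)$. By Fatou's lemma, $F$ is upper semicontinuous on the compact set of kernels. Also $F(0)=0$, so its maximum is finite.

**Part 2.** Let $K\in\mathcal K$. Since $F(K)$ is finite, $M(K,A)$ is invertible almost surely. For every real $u$, the matrix $K(u)=e^uK(I-K+e^uK)^{-1}$ is a kernel, and

$$F(K(u))=E\phi(K,e^uA)-\ln\det(I-K+e^uK).$$

The derivative vanishes at $u=0$, which by (5) gives $E\kappa=\operatorname{tr}K$.

Let $k$ be the multiplicity of the eigenvalue $1$ of $K$. The numbers $1-\kappa_j$ are the eigenvalues of $M^{-1/2}(I-K)M^{-1/2}$, so exactly $k$ of the $\kappa_j$ equal $1$. If $w=0$ almost surely, then $\kappa=k$ almost surely. Then $\operatorname{tr}K=k$, and $K$ is a projection.

**Part 3.** The function $\Psi(u)$ is finite and nonnegative, and it is convex by (5). Taking $K=I/2$ gives $\liminf_{u\to\infty}\Psi(u)/u\ge E\operatorname{rank}H$. Hence $\Psi(u)-\rho u$ has a minimizer. After rescaling $A$, assume that it is $0$.

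Let $K_u\in\mathcal K_u$. By part 2, the convex function $x\mapsto E\phi(K_u,e^xA)$ has slope $\operatorname{tr}K_u$ at $x=u$. Therefore

$$\rho u\le\Psi(u)-\Psi(0)\le\Psi(u)-F(K_u)\le u\operatorname{tr}K_u .$$

It follows that $F(K_u)\to\Psi(0)$ as $u\to0$, so all limit points of $K_u$ lie in $\mathcal K$. Those from $u>0$ have trace at least $\rho$, and those from $u<0$ have trace at most $\rho$. Thus $\mathcal V$ is nonempty. ∎

## Appendix B. Proof of the Regularization Lemma

Put $f(K,s)=E\ln\det(M(K,A)+sI)+s$. As $s$ runs from $0$ to $\infty$, this function increases continuously and strictly from $F(K)\le\Psi$ to $\infty$. Define $s(K)$ by $f(K,s(K))=\Psi$. It vanishes exactly on $\mathcal K$.

For each fixed $s>0$, the function $f(\cdot,s)$ is continuous by dominated convergence. Together with strict monotonicity in $s$, this shows that $s(K)$ is continuous, and hence bounded.

For $y\ge0$ we have $M(K,A)+yI=(1+y)M(K/(1+y),A)$. Consequently

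$$E\ln\det(M+yI)\le\Psi+ty .$$

Write $s=s(K)$, take $y=s+x$ with $x\ge s$, and subtract $E\tilde\phi=\Psi-s$. This gives

$$E\ln\det\big(I+x(M+sI)^{-1}\big)\le(2t+1)x .$$

The integrand is nonnegative, and it is at least $\ln2$ when $\lambda\le x$. For $x<s$ that event is empty. Thus $\Pr\{\lambda\le x\}\le(2t+1)x/\ln2$ for all $x>0$.

Finally, $t\ln\lambda\le\tilde\phi\le t\ln(1+s+\|A\|)$, so the third absolute moments are uniformly bounded. If $K^{(j)}\to K$, then $\tilde\phi(K^{(j)},A)\to\tilde\phi(K,A)$ almost surely. Uniform integrability gives the continuity of $v$. ∎

## Appendix C. Proof of Proposition 1

**Case 1.** Let $p^*$ be a maximizer and put $M^*=1-p^*+p^*A$. The one-sided derivatives from $p^*$ toward $0$ and toward $1$ are nonpositive. This gives the Kelly optimality conditions

$$E[1/M^*]\le1,\qquad E[A/M^*]\le1 .$$

For $|u|\le\frac12$ set $\chi=(1-p+pe^uA)/M^*$. Then $E\chi\le1+p(e^u-1)$.

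There is an event of positive probability on which $A$, $1/M^*$ and $1/|A-1|$ are bounded. On this event $\chi$ is bounded, and

$$\chi-1=\frac{(p-p^*)(A-1)+p(e^u-1)A}{M^*}.$$

Hence $E(\sqrt\chi-1)^2\ge c(p-p^*)^2-Cu^2$. It follows that

$$E\sqrt\chi=\frac{1+E\chi}2-\frac{E(\sqrt\chi-1)^2}2\le1+\frac{pu}2-c(p-p^*)^2+Cu^2\le1+\frac{p^*u}2+C'u^2 .$$

This gives (4) with $\eta=\frac12$ and $R_K=1$.

**Case 2.** The symmetries form a compact group. Choose $R_K$ measurably so that $R_KK^*R_K^\dagger$ is a point of $\mathcal K$ nearest to $K$. By symmetry, it suffices to treat $R_K=I$. Put

$$d=\|K-K^*\|,\qquad \Delta=\phi(K,e^uA)-\phi(K^*,A)-u\operatorname{tr}K^* .$$

We use the inequality $e^x\le1+x+x^2e^{x^+}$.

Choose $d_0>0$ so that $I-K\succeq cI$ when $d\le d_0$. In this region the polynomial $\det(I-K+e^uKA)$ is at least $c^t$. For $|u|\le1$, the derivatives of $\Delta$ of orders one and two in $(K,u)$ are therefore bounded by a polynomial in $\|A\|$, and so is $e^{\Delta}$. Lemma 1 and the growth hypothesis give

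$$E\Delta\le-cd^2+Cd|u|+Cu^2,\qquad E[\Delta^2e^{\Delta^+}]\le C(d^2+u^2).$$

For small $\eta$ these imply $Ee^{\eta\Delta}\le1+Cu^2$.

If $d>d_0$, then $s(K)\ge s_0>0$ by Lemma 2. By (5),

$$\Delta\le\tilde\Delta:=\tilde\phi(K,A)-\phi(K^*,A)+2t|u| .$$

For small $|u|$ we have $E\tilde\Delta\le-s_0/2$. Also $e^{\tilde\Delta}$ is bounded by a polynomial in $\|A\|$, so Lemma 2 and Hölder's inequality give $E[\tilde\Delta^2e^{\tilde\Delta^+}]\le C$. Hence

$$Ee^{\eta\Delta}\le1-\eta s_0/2+C\eta^2\le1$$

for small $\eta$ and $|u|\le\eta$. ∎

## References

[1] S. Vituri, *Dispersion Analysis of Infinite Constellations in Ergodic Fading Channels*, M.Sc. thesis (advisor M. Feder), Tel Aviv University, 2013, arXiv:1309.4638.

[2] S. Vituri and M. Feder, "Dispersion of infinite constellations in fast fading channels," arXiv:1206.5401.

[3] G. Poltyrev, "On coding without restrictions for the AWGN channel," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

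[4] A. Ingber, R. Zamir and M. Feder, "Finite-dimensional infinite constellations," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[5] V. Strassen, "Asymptotische Abschätzungen in Shannons Informationstheorie," *Trans. Third Prague Conf. Information Theory*, 1962.

[6] Y. Polyanskiy, H. V. Poor and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[7] Y. Yona and M. Feder, "Fundamental limits of infinite constellations in MIMO fading channels," arXiv:1102.2935.

[8] A. Collins and Y. Polyanskiy, "Coherent multiple-antenna block-fading channels at finite blocklength," arXiv:1704.06962.

[9] Y. Chen, A. Goldsmith and Y. C. Eldar, "On the minimax capacity loss under sub-Nyquist universal sampling," arXiv:1304.7751.

[10] G. Reeves, N. Goela, N. Milosavljevic and M. Gastpar, "A compressed sensing wire-tap channel," arXiv:1105.2621.

[11] M. Haikin, M. Gavish, D. G. Mixon and R. Zamir, "Asymptotic frame theory for analog coding," arXiv:2108.12618.

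[12] A. M. Tulino and S. Verdú, *Random Matrix Theory and Wireless Communications*, Now Publishers, 2004.

[13] J. L. Kelly, "A new interpretation of information rate," *Bell Syst. Tech. J.*, vol. 35, 1956.

[14] T. van Erven, P. D. Grünwald, N. A. Mehta, M. D. Reid and R. C. Williamson, "Fast rates in statistical and online learning," *J. Mach. Learn. Res.*, vol. 16, 2015.

[15] B. Maurey, "Construction de suites symétriques," *C. R. Acad. Sci. Paris*, vol. 288, 1979.

[16] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980.

[17] C. L. Siegel, "A mean value theorem in geometry of numbers," *Ann. of Math.*, vol. 46, 1945.
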